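\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\M{\mathcal{M}}
\def\MM{\mathfrak{M}}
\def\F{\mathcal{F}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bits}{Bits}

\title{When Does Encoder Complexity Decouple?\\ A Trichotomy for Chart Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chart autoencoders represent a data manifold by several local encoders and a predictor that chooses among them. Each local encoder can be linear, which suggests that encoding can be much simpler than decoding. This work determines when that is so, in terms of description length, once the predictor is counted as part of the encoder. Fix dimensions $2\le d\le m<D$, and consider the closed connected $d$-manifolds of reach at least one and volume at most $V$ in a ball of radius $V$ in $\RR^D$. Let $b$ be the least number such that each of them has an encoder with $m$-dimensional latent spaces that is specified by $b$ bits and has distortion at most $2^b$. We prove that, up to constants depending on the dimensions, $b$ grows like $V$ if $m\le 2d-2$, like $\sqrt V$ if $m=2d-1$, and like $\log V$ if $m\ge 2d$. More generally, we determine the order of the number of bits at every sufficiently large distortion, up to an additive logarithm. The upper bounds use linear charts. The lower bounds allow arbitrary Lipschitz encoders, any number of charts and unlimited decoders, and for $m\le 2d-2$ they need no bound on the distortion. The square root comes from a sharp Kakeya-type estimate for tangencies between manifolds and measurable line fields. We also obtain lower bounds on the size of stable encoder networks with bounded real weights and small uniform reconstruction error.
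\end{abstract}

\section{Introduction}

High-dimensional data are often modeled as lying on a manifold of low dimension $d$, and an autoencoder tries to find coordinates on this manifold. A closed manifold has no global $d$-dimensional coordinates. Chart autoencoders \cite{scl} therefore use several latent spaces, together with a chart predictor that decides which of them applies to a given input.

Schonsheck, Mahan, Klock, Cloninger and Lai \cite{source} proposed that the two halves of such a model can have very different complexity. They require only that each chart map be bi-Lipschitz, which they call a finite distortion embedding, and they give conditions under which linear projections suffice. The geometry of the data is then left to the decoders.

This leaves open how simple the whole encoding step can be. A linear map is useless near a point where its kernel contains a tangent direction. The predictor must send such points to another chart, so it has to know something about the manifold. Making the individual charts simple may only move the complexity into the predictor. On the other hand, the predictor does not have to learn the manifold. It only has to avoid tangencies, and a well-designed nonlinear encoder with many charts might do that with very little information.

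In this work, we determine how much information is needed in the worst case. Let $m$ be the latent dimension and let $V$ be the volume of the manifold in units of its reach. Thus $V$ is comparable to the usual covering number, and $O(V)$ bits describe a connected manifold to any fixed accuracy. We assume throughout that $2\le d\le m<D$, and constants may depend on these three dimensions. The contributions are the following.
\begin{enumerate}
\item For $m\le 2d-2$, and in particular at the intrinsic dimension, a finite distortion encoder needs $\Theta(V)$ bits in the worst case. This holds for Lipschitz encoders of every architecture and with any number of charts, even if the manifold is known to be diffeomorphic to a sphere.
\item For large distortion $K$, the number of bits is of order $V/\log K$ when $m=2d-1$, and of order $VK^{-(m-2d+1)}$ when $m\ge2d$, up to an additive $O(\log(VK))$. Charging the encoder for the $\log K$ bits of precision that it loses gives the three rates $V$, $\sqrt V$ and $\log V$.
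\item The lower bounds at finite distortion extend to stable autoencoders with small uniform reconstruction error. For $m\le 2d-1$, a ReLU encoder with $W$ weights and $L$ layers then needs $WL\ge cV/\log^2V$, provided that the weights, the Lipschitz constants and the number of charts are bounded by a power of $V$.
\end{enumerate}

\paragraph{Related Work}
Approximation results on manifolds usually cover the data by balls whose radius is comparable to the reach, and project each ball to a tangent plane \cite{shaham,scl}. The statistical theory of chart autoencoders in \cite{liu} and its recent extension to Gaussian noise in \cite{yan} build on this construction. Their encoders and decoders have the same order of size, up to logarithms. Pottier, Lesueur and Thorin \cite{pottier} give experimental evidence that linear encoders often perform as well as nonlinear ones.

Whitney's projection argument \cite{whitney} shows that a generic linear map immerses a $d$-manifold when $m\ge 2d$ and embeds it when $m\ge2d+1$. Random projections are nearly isometric when $m$ grows logarithmically with the volume \cite{bw}. Known obstructions concern the latent dimension \cite{its}, the error of a single chart \cite{ks}, or the number of charts \cite{phi}. Pareek and Risteski \cite{pr} relate the size of a variational encoder to the invertibility of a given generator. We know of no earlier lower bound on encoder complexity in terms of reach and volume that allows arbitrarily many charts.

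The critical case $m=2d-1$ is related to Kakeya sets and to Buffon's needle problem. Our lower bound uses the second moment method, which gives the logarithmic bounds of C\'ordoba \cite{cordoba} and Mattila \cite{mattila} in those problems. The extra difficulty here is that the direction to be met depends on the position of the random surface, which is correlated with its slope. Our upper bound adapts the random Cantor sets of Peres and Solomyak \cite{ps}, whose $n$th generation has expected average projection length of order $1/n$. We analyze them by a quadratic recursion, in the spirit of \cite{zhang,vv}; see \cite{css} for recent sharp results in the plane. We pass from a random encoder to a short list by Newman's sampling argument \cite{newman}. The use of the Borsuk--Ulam theorem against continuous encoders is familiar from nonlinear widths \cite{dhm}.

\section{Description of the Problem}

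The reach of a closed set is the largest $\tau$ such that each point at distance less than $\tau$ from the set has a unique nearest point in it \cite{federer}. We take the reach as the unit of length. Let $\MM(V)$ be the class of smooth, compact, connected $d$-dimensional submanifolds of $\RR^D$ without boundary that have reach at least $1$, have volume at most $V$, and lie in the ball $B(0,V)$. The last condition only serves to fix the position of the data.

\begin{definition}\label{def:encoder}
A \textbf{chart encoder} with latent dimension $m$ is a finite or countable collection $\{(U_i,E_i)\}$, where the open sets $U_i$ cover $\RR^D$ and each $E_i:U_i\to\RR^m$ is $1$-Lipschitz. It has \textbf{distortion at most $K$} on $\M$ if
\[
|x-x'|\le K|E_i(x)-E_i(x')|\qquad\text{for all $i$ and all } x,x'\in\M\cap U_i .
\]
It has \textbf{finite distortion} on $\M$ if each $E_i$ is bi-Lipschitz on $\M\cap U_i$.
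\end{definition}

The sets $U_i$ play the role of the chart predictor. Finite distortion is the condition of \cite{source}, with the chart maps defined on ambient open sets, as networks are. The Lipschitz constant $1$ is a normalization. By Kirszbraun's theorem, distortion at most $K$ means that each chart has an exact $K$-Lipschitz decoder.

\begin{definition}
The \textbf{description length} $\Bits(V,K)$ is the least value of $\log_2J$ over all lists of $J$ chart encoders such that, for every $\M\in\MM(V)$, some encoder in the list has distortion at most $K$ on $\M$. We write $\Bits(V,\infty)$ when only finite distortion is required.
\end{definition}

\paragraph{What Is Counted}
An architecture whose encoders and predictor have $b$ trainable bits defines a list of at most $2^b$ chart encoders. Lower bounds on $\Bits$ therefore apply to all architectures and all training methods, with or without labels. Fixed parts of the architecture are free. So are the decoders, which may depend on $\M$ in any way. Upper bounds on $\Bits$ concern information, and do not by themselves bound running time.

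\paragraph{Precision}
An encoder with distortion $K$ can lose $\log_2K$ bits of precision in the latent variable. A single number that accounts for both costs is
\[
b(V)=\min\{b\in\mathbb N:\ \Bits(V,2^b)\le b\}.
\]

We write $c,C$ for positive constants that depend only on $d,m,D$ and may change from line to line. The symbols $O(\cdot)$ and $\asymp$ have the same dependence. The Lebesgue measure of a set $G$ is $|G|$.

\section{Description of Model}\label{sec:model}

The upper bounds come from encoders that are determined by a field of matrices $A:\RR^D\to\RR^{m\times D}$ with $\|A(z)\|\le2$. Fix a large integer $n$, and put $\rho=10^{-n}$ and $\delta=\rho^2$.

\paragraph{Encoders and Chart Predictor}
For each point $z$ of the lattice $\frac{\delta}{16\sqrt D}\mathbb Z^D$, let
\begin{equation}\label{eq:charts}
U_z=\{x:|x-z|<\delta/16\},\qquad E_z(x)=\tfrac12A(z)x .
\end{equation}
The domains do not depend on the data. All the information lies in the choice of a matrix for each domain.

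\paragraph{Random Matrix Fields}
Divide $\RR^D$ into cubical cells and choose $A$ independently on each. Let $A_0$ be uniform in the unit ball of $\RR^{m\times D}$ for the Frobenius norm.
\begin{itemize}
\item If $m\le2d-2$, the cells have side $\delta$, and $A$ equals a copy of $A_0$ on each cell. In this case $n$ will be a constant.
\item If $m\ge2d$, the cells have side $1$, and $A$ equals a copy of $A_0$ on each cell.
\item If $m=2d-1$, the cells have side $1$. For $z\in[0,1)^D$, let $\omega_j(z)\in\{0,\dots,9\}^D$ be the vector of $j$th decimal digits of $z$. On each cell we use a translated copy of
\begin{equation}\label{eq:field}
A(z)=A_0+\rho\,\Gamma(z),\qquad \Gamma(z)=\Gamma_0+\sum_{j=1}^n10^{-j}\,\Gamma_{j,\omega_{n+j}(z)} .
\end{equation}
All the matrices are independent, and $\Gamma_0$ and the $\Gamma_{j,\omega}$ are uniform in the Frobenius ball of a large constant radius $R_0$.
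\end{itemize}

The idea behind \eqref{eq:field} is as follows. When $m=2d-1$, a generic linear map is singular at isolated points of $\M$, and a small smooth perturbation only moves these points. The jumps in \eqref{eq:field} keep the expected number of nearly singular locations in a cell bounded, but gather them into clusters of about $n$. Most cells then contain none.

\section{Theoretical Analysis}

\paragraph{Encoder Complexity}
For $K\ge2$ define
\[
\gamma(K)=\begin{cases}
1, & d\le m\le 2d-2,\\
1/\log K, & m=2d-1,\\
K^{-(m-2d+1)}, & m\ge 2d .
\end{cases}
\]
In the first case we also put $\gamma(\infty)=1$. The main result says that $\gamma(K)$ is the number of bits needed per unit of volume.

\begin{theorem}\label{thm:main}
Let $2\le d\le m<D$. For all $V\ge C$ and all finite $K\ge C$,
\[
c\,V\gamma(K)\ \le\ \Bits(V,K)\ \le\ C\big(V\gamma(K)+\log(VK)\big).
\]
If $m\le2d-2$, then moreover $cV\le\Bits(V,\infty)\le\Bits(V,K)\le CV$. The upper bounds are attained with linear maps $E_i$, and the constants in the lower bounds do not depend on $D$.
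\end{theorem}

\begin{corollary}\label{cor:three}
Let $2\le d\le m<D$. As $V\to\infty$,
\[
b(V)\asymp\begin{cases}
V, & m\le 2d-2,\\
\sqrt V, & m=2d-1,\\
\log V, & m\ge2d .
\end{cases}
\]
The same rates are attained by piecewise affine encoders with a number of charts that depends only on $D$.
\end{corollary}

\begin{proof}
Both statements are proved in Appendix \ref{app:main}.
\end{proof}

\paragraph{Example 1}
Consider surfaces in $\RR^D$ with $D\ge5$. With two latent coordinates, a finite distortion encoder needs as many bits, up to a constant, as a coarse description of the surface. With three coordinates and distortion $V$, the cost falls only to $V/\log V$. It falls to $\sqrt V$ at distortion $2^{\sqrt V}$. With four coordinates, $O(\log V)$ bits already give distortion $V$.

\paragraph{Tangency to Line Fields}
The derivative of a Lipschitz map from $\RR^{m+1}$ to $\RR^m$ has a kernel at almost every point. A chart encoder thus defines a measurable line field on $\RR^{m+1}$, and it fails on every manifold that is somewhere tangent to this field. The lower bounds follow from a geometric statement that assumes no regularity of the fields.

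\begin{theorem}\label{thm:fields}
Let $2\le d\le m<D$ and $V\ge C$. Let $0<\delta\le1/4$, or let $\delta=0$ and $m\le2d-2$. Suppose that $v_1,\dots,v_J$ are measurable unit vector fields, each defined on a set of full measure in $\RR^{m+1}$, and that
\[
\log J\le cV\gamma(1/\delta).
\]
Then there is a manifold $\M\in\MM(V)$, contained in $\RR^{m+1}$ and diffeomorphic to a sphere, such that each $v_j$ satisfies $\dist(v_j(z),T_z\M)\le\delta$ at some point $z\in\M$ where it is defined. The constants depend only on $d$ and $m$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:fields}.
\end{proof}

Tangency imposes $m+1-d$ conditions on a point that has $d$ degrees of freedom. The three cases in $\gamma$ correspond to having fewer conditions than unknowns, equally many, and more.

\paragraph{Approximate Reconstruction}
Trained models have real weights, soft predictors and nonzero error. The next result covers them when the reconstruction error, weighted by the predictor, is uniformly small.

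\begin{theorem}\label{thm:approx}
Let $2\le d\le m<D$, $V\ge C$, $K\ge2$ and $k\ge1$. Let $\F$ be a class of tuples $(p_i,E_i)_{i=1}^k$, where the $p_i:\RR^D\to[0,1]$ are $K$-Lipschitz and sum to one, and the $E_i:\RR^D\to\RR^m$ are $1$-Lipschitz. Suppose that for every $\M\in\MM(V)$ there are a member of $\F$ and $K$-Lipschitz decoders $\psi_i:\RR^m\to\RR^D$ such that
\[
\sup_{x\in\M}\ \sum_{i=1}^kp_i(x)\,\big|x-\psi_i(E_i(x))\big|\le\frac1{64k^2K}.
\]
Then every $(32kK^2)^{-1}$-net of $\F$ has at least $\exp(cV\gamma(K))$ elements. Here the distance between two tuples is the largest uniform distance on $B(0,V)$ between corresponding components.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:approx}.
\end{proof}

Suppose, for instance, that the members of $\F$ are computed by a ReLU architecture with $L$ layers and $W$ weights in $[-R,R]$, where $R\ge1$, with a softmax on the predictor outputs. Rounding the weights shows that $\F$ has such a net with logarithmic size at most $CWL\log(kKRVW)$. Hence
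\[
WL\log(kKRVW)\ge cV\gamma(K).
\]
If $m\le2d-1$ and $k,K,R$ are at most a fixed power of $V$, this gives $WL\ge cV/\log^2V$, with $c$ depending also on the power.

\section{Conclusion}

For manifolds of dimension $d\ge2$, the latent dimension decides how far the description length of an encoder can be decoupled from the volume of the data. Up to dimension $2d-2$, no choice of Lipschitz charts saves more than a constant factor in the worst case. From dimension $2d$ on, logarithmically many bits suffice at polynomial distortion. In dimension $2d-1$, information can be traded for precision, and the two balance at $\sqrt V$.

Several questions remain. For $m=2d-1$ we obtain $\Bits(V,\infty)=O(\sqrt V)$, but our matching lower bound needs the distortion to be at most $2^{O(\sqrt V)}$. We have not treated curves, or optimized the dependence of the upper bounds on $D$. Our lower bounds also concern guarantees at every point of the manifold, and they do not apply to mean square error.

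\appendix

\section{Proofs}

We use the following standard facts about a closed manifold $\M$ of reach at least $1$. Let $\Pi_x$ be the orthogonal projection onto $T_x\M$.
\begin{itemize}
\item[(R1)] For $x,x'\in\M$ we have $\dist(x'-x,T_x\M)\le|x'-x|^2/2$ \cite[Theorem 4.18]{federer}. Geodesics have curvature at most $1$ \cite{nsw}.
\item[(R2)] $\|\Pi_x-\Pi_{x'}\|\le C|x-x'|$ \cite{blw}.
\item[(R3)] The volume of $\M\cap B(x,s)$ is comparable to $s^d$ for $x\in\M$ and $s\le1/4$ \cite{nsw,al}. Hence $\M$ is covered by $C\operatorname{vol}(\M)$ unit balls. Likewise, for $s\le s'\le C$, its intersection with a ball of radius $s'$ is covered by $C(s'/s)^d$ balls of radius $s$.
\item[(R4)] If $\Phi$ is an ambient diffeomorphism such that $\Phi$, $\Phi^{-1}$ and $\nabla\Phi$ are $C$-Lipschitz, then $\Phi(\M)$ has reach at least $c$ \cite[Theorem 4.19]{federer}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:three}}\label{app:main}

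We deduce the lower bounds from Theorem \ref{thm:fields}, whose proof is independent of this subsection.

\begin{proof}[Proof of the lower bounds]
Fix a subspace $\RR^{m+1}\subset\RR^D$. Given a chart encoder and $z\in\RR^{m+1}$, let $i$ be the first index with $z\in U_i$. By Rademacher's theorem, for almost every $z$ the restriction of $E_i$ to $U_i\cap\RR^{m+1}$ has a derivative $L_z:\RR^{m+1}\to\RR^m$ at $z$, and $\|L_z\|\le1$. Choose a unit vector $v(z)\in\ker L_z$ measurably.

Consider a list of $J$ encoders with $\log J\le cV\gamma(K)$ and $c$ small. Apply Theorem \ref{thm:fields} to their fields with $\delta=1/(4K)$. For each encoder we obtain a point $z\in\M$ at which $v'=\Pi_zv(z)$ satisfies $|v'-v(z)|\le\delta$. Then $|v'|\ge1/2$, and $|L_zv'|\le\delta\le|v'|/(2K)$. If the distortion were at most $K$, differentiating along a curve in $\M$ would give $|L_zv'|\ge|v'|/K$. So every encoder in the list fails on $\M$.

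When $m\le2d-2$ we may take $\delta=0$. Then $L_zv'=0$, and no encoder in the list has finite distortion on $\M$.
\end{proof}

For the upper bounds we first estimate the volume of a random Cantor set. A cube of level $j$ is a cube of side $10^{-j}$ in the decimal subdivision of $[0,1)^D$.

\begin{lemma}\label{lem:cantor}
Let $C_1\ge1$, $X\subset[0,1)^D$ and $g:X\to\RR^d$. Suppose that, for $0\le j\le n$, the set $X$ meets at most $C_110^{jd}$ cubes of level $j$, and $g$ has oscillation at most $C_110^{-j}$ on each of them. Let the $\xi_{j,\omega}$ be independent copies of the orthogonal projection to $\RR^d$ of a uniform point in the ball of radius $R_0=100C_1$ in $\RR^{mD}$. Let $S$ be the $10^{-n}$-neighborhood of
\[
\Big\{g(z)+\sum_{j=1}^n10^{-j}\xi_{j,\omega_j(z)}\ :\ z\in X\Big\}.
\]
Then $\EE|S|\le C/n$, where $C$ may depend on $C_1$.
\end{lemma}

\begin{proof}
For a cube $Q$ of level $j$, define $S_Q$ in the same way, using only the points of $X\cap Q$ and the terms of the sum with index greater than $j$. Then $|S_Q|\le C10^{-jd}$.

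For $j<n$, the set $S_Q$ is a union of translates of the sets $S_{Q'}$, where $Q'$ runs over the children of $Q$. The translations $10^{-j-1}\xi_{j+1,\omega}$ are independent of one another and of the sets $S_{Q'}$. Before translation, two points of these sets are at distance at most
\[
10^{-j-1}(10C_1+2R_0/9+2)\le10^{-j-1}R_0/2 .
\]
The difference of two of the translations has density at least $c10^{jd}$ on the ball of this radius. So, given the sets $S_{Q'}$, the expected volume of the intersection of two translates is at least $c10^{jd}|S_{Q'}||S_{Q''}|$. Apply this to the two largest sets. Since the number of children is bounded, we get
\[
\EE|S_Q|\le\sum_{Q'}\EE|S_{Q'}|-c_110^{jd}\,\EE\sum_{Q'\ne Q''}|S_{Q'}||S_{Q''}|
\]
for some $c_1>0$. The last sum is at least $|S_Q|^2-\sum_{Q'}|S_{Q'}|^2$.

Put $w_j=\sum_Q\EE|S_Q|$ and $e_j=10^{jd}\sum_Q\EE|S_Q|^2$, with sums over level $j$. We have shown that $w_j\le w_{j+1}-c_1(e_j-10^{-d}e_{j+1})$. Thus $u_j=w_j+c_110^{-d}e_j$ satisfies $u_{j+1}\ge u_j+ce_j$. Also $e_j\le Cw_j\le C$, and $w_j^2\le C_1e_j$ by the Cauchy--Schwarz inequality. Therefore
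\[
u_{j+1}\ge u_j+cu_j^2,\qquad u_j\le C .
\]
If $X$ is nonempty, this gives $1/u_j-1/u_{j+1}\ge c$. Hence $\EE|S|\le u_0\le C/n$.
\end{proof}

Call a matrix field $A$ \emph{regular for $\M$ on a cell} if $|A(z)v|>\delta$ whenever $z$ lies in the cell, $x\in\M$, $|z-x|\le\delta$, and $v\in T_x\M$ is a unit vector.

\begin{lemma}\label{lem:regular}
For a suitable constant $R_0$ and all large $n$, the following holds for every $\M\in\MM(V)$ and every cell. The field of Section \ref{sec:model} fails to be regular for $\M$ on the cell with probability at most $C\delta$ if $m\le2d-2$, and at most $C\gamma(1/\delta)$ otherwise.
\end{lemma}

\begin{proof}
For a fixed unit vector $v_0$, the vector $A_0v_0\in\RR^m$ has bounded density, so
\begin{equation}\label{eq:smallball}
\PP(|A_0v_0|\le s)\le Cs^m .
\end{equation}

\paragraph{Case 1:} \textit{$m\ne2d-1$.}
By (R2) and (R3), the unit tangent vectors at points within $\delta$ of the cell have a $\delta$-net of size $C\delta^{1-d}$ if the cell has side $\delta$, and of size $C\delta^{1-2d}$ if it has side $1$. A failure implies $|A_0v_0|\le2\delta$ for some $v_0$ in the net. The claim follows from \eqref{eq:smallball} and a union bound.

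\paragraph{Case 2:} \textit{$m=2d-1$.}
Consider the cubes $P$ of side $\rho$ in the decimal subdivision of the cell that lie within $\delta$ of $\M$. There are at most $C\rho^{-d}$ of them. For each, choose $x_P\in\M$ within $\delta$ of $P$, and a $\rho$-net of size $C\rho^{1-d}$ in the unit sphere of $T=T_{x_P}\M$. This gives at most $C\rho^{-m}$ pairs $(P,v_0)$.

By (R2), every failure $(z,x,v)$ has $z\in P$ and $|v-v_0|\le C\rho$ for one of these pairs. It then forces $|A_0v_0|\le C\rho$, an event of probability at most $C\rho^m$. So it suffices to show that, given $A_0$, a failure belonging to a fixed pair has probability at most $C/n$.

Since $m-(d-1)=d$, there is a linear map $L:\RR^m\to\RR^d$ with orthonormal rows that vanishes on $A_0(T\cap v_0^\perp)$. By (R2),
\[
v=\Pi_xv_0+\Pi_{x_P}(v-v_0)+O(\rho^2).
\]
The component of the second term along $v_0$ is $\langle v-v_0,v_0\rangle=-|v-v_0|^2/2=O(\rho^2)$. It follows that
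\begin{equation}\label{eq:linearize}
LA(z)v=LA_0\Pi_xv_0+\rho\,L\Gamma(z)v_0+O(\rho^2).
\end{equation}

Let $X$ be the set of points of $P$ within $\delta$ of $\M$. For $z\in X$ choose $x(z)\in\M$ within $\delta$ of $z$, and put $g(z)=\rho^{-1}LA_0\Pi_{x(z)}v_0$. After rescaling $P$ to the unit cube, (R2) and (R3) show that $X$ and $g$ satisfy the hypotheses of Lemma \ref{lem:cantor}. The constant $C_1$ does not depend on $R_0$, so we may set $R_0=100C_1$. The map $\Gamma\mapsto L\Gamma v_0$ has orthonormal rows, so the vectors $\xi_{j,\omega}=L\Gamma_{j,\omega}v_0$ have the required law.

By \eqref{eq:linearize} and (R2), a failure implies
\[
\Big|L\Gamma_0v_0+g(z)+\sum_{j=1}^n10^{-j}\xi_{j,\omega_{n+j}(z)}\Big|\le C\rho
\]
for some $z\in X$. The $C\rho$-neighborhood of a set has at most a constant times the volume of its $\rho$-neighborhood. The vector $L\Gamma_0v_0$ has bounded density and is independent of the $\xi_{j,\omega}$. Hence the probability is at most $C\,\EE|S|\le C/n$.
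\end{proof}

\begin{proof}[Proof of the upper bounds]
If $m\ge2d-1$, choose $n$ so that $4/K\le\delta\le400/K$. If $m\le2d-2$, let $n$ be a large constant. For $K\ge C$ we then have $\|A\|\le2$ and $4/\delta\le K$, and the probabilities in Lemma \ref{lem:regular} are at most $1/2$. At most $CV$ cells lie within $\delta$ of $\M$. By independence,
\begin{equation}\label{eq:success}
\PP(A\text{ is regular for $\M$ on every cell})\ge\exp(-CV\gamma(K)).
\end{equation}

Partition $B(0,V)\times\mathbb S^{D-1}$ into $N\le(CV/\delta)^{2D}$ sets of diameter at most $\delta/8$. Two manifolds have the same \emph{type} if their unit tangent bundles meet the same sets.

Suppose that $A$ is regular for $\M$ on every cell, and that $\M'$ has the same type as $\M$. Let $e$ be the unit direction of a chord of $\M'\cap U_z$. By (R1), $e$ is within $\delta/8$ of a unit tangent vector of $\M'$ at an endpoint of the chord. So it is within $\delta/4$ of a unit tangent vector of $\M$ at a point within $\delta$ of $z$. Therefore $|A(z)e|>\delta/2$, and the encoder \eqref{eq:charts} has distortion at most $4/\delta\le K$ on $\M'$.

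Choose one manifold of each type, and draw $J=\lceil N\exp(CV\gamma(K))\rceil$ independent fields. By \eqref{eq:success}, the probability that some chosen manifold has no regular field among them is at most $2^Ne^{-N}<1$. So a suitable list exists, with $\log J\le CV\gamma(K)+C\log(V/\delta)$. When $m\le2d-2$, $\delta$ is a constant and this is at most $CV$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
The function $\Bits(V,K)$ is nonincreasing in $K$, and it tends to infinity with $V$ for fixed $K$. So for large $V$ the lower bound applies at $K=2^{b(V)}$, and gives $b(V)\ge cV\gamma(2^{b(V)})$. This implies the three lower estimates. For the upper estimates, take $K=C$, $K=2^{\sqrt V}$ and $K=V$, respectively.

To bound the number of charts, number the balls $U_z$ that meet the closed ball $B(0,V)$ by distinct positive integers $\iota(z)\le(VK)^C$. Color their centers by their lattice coordinates modulo $\lceil4\sqrt D\rceil$. Balls of the same color are at least $\delta/8$ apart. Merge them into one chart, with the map $x\mapsto E_z(x-z)+\iota(z)e_1$ on $U_z$. One more chart covers the complement of $B(0,V)$.

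Images of points from different balls of one chart are at distance between $1/2$ and $(VK)^C$. After normalization, the merged encoder therefore has distortion at most $(VK)^C$ wherever the original had distortion at most $K$. This changes each rate by at most a constant factor.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fields}}\label{app:fields}

We first show that a random graph is nearly tangent to one field with probability at least $c\gamma(1/\delta)$. We then place many such graphs on one manifold. Constants in this subsection depend only on $d$ and $m$.

Put $q=m+1-d$ and write $\RR^{m+1}=\RR^d\times\RR^q$. The three cases in $\gamma$ are $q<d$, $q=d$ and $q>d$. Let $\Omega$ be the closed unit ball of $\RR^d$. For a $C^1$ function $f$ on $\Omega$ and $x\in\Omega$, define the seminorm
\[
\|f\|_x=|f(x)|+|\nabla f(x)|+\sup_{x'\in\Omega\setminus\{x\}}\frac{|\nabla f(x')-\nabla f(x)|}{|x'-x|}.
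\]

Let $G$ be a compact subset of the closed unit ball of $\RR^{m+1}$ whose measure is at least a fixed constant $c_0>0$. Let $\nu=(a,w):G\to\RR^{d-1}\times\RR^q=\RR^m$ be continuous, with $|\nu|\le1$. Put $u=(1,a)\in\RR^d$. The direction to be met is $(1,\nu)=(u,w)$. Given a constant $\Lambda$, we call $x\in\Omega$ a \emph{$\delta$-hit} for $f:\Omega\to\RR^q$ if
\[
z=(x,f(x))\in G,\qquad|\nabla f(x)u(z)-w(z)|\le\delta,\qquad\|f\|_x\le\Lambda .
\]

\begin{proposition}\label{prop:hit}
There is a constant $\Lambda$ with the following property. Let $\delta=2^{-n}$ with $n\ge2$, or let $\delta=0$ and $q<d$. Then there is a random $f\in C^1(\Omega;\RR^q)$, whose law does not depend on $(G,\nu)$, that has a $\delta$-hit with probability at least $c\gamma(1/\delta)$.
\end{proposition}

On a parabola, the slope of a chord is the average of the slopes at its endpoints. If the field has this property at two points, then hits at those points are strongly correlated. The following lemma shows that this cannot be common at many scales. It is needed only when $q=d$.

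\begin{lemma}\label{lem:orth}
Let $0<\Theta\le C$ and $0<\eta\le1$. Let $\mathcal A_j$ be the set of pairs $(z,z')\in G^2$ such that $z'-z=t(1,S)$ with
\[
0<|t|\le2^{1-j},\qquad|S-\nu(z)|\le\Theta,\qquad|\nu(z)+\nu(z')-2S|\le\eta\Theta .
\]
Then, for $n\ge1$,
\[
\sum_{j=0}^n2^{j(m+1)}\Theta^{-m}|\mathcal A_j|\le C\Big(n\eta^m+\log\Big(2+\frac1{\eta\Theta}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\eta\Theta$ and partition $\RR^m$ into cubes of side $\epsilon$. For a cube with center $b$, let $F_b$ be the indicator of the set of $z\in G$ for which $\nu(z)$ lies in that cube. Then $\sum_bF_b=1_G$ and $\sum_b\|F_b\|_2^2=|G|$. If a pair in $\mathcal A_j$ has cubes $b,b'$, then $|b-b'|\le C\Theta$ and $|S-(b+b')/2|\le C\epsilon$.

Let $\kappa^{b,b'}$ be the probability density on $\RR\times\RR^m$ proportional to
\[
\exp\big(-t^2-\epsilon^{-2}|Y-t(b+b')/2|^2\big),
\]
and let $\varphi$ be the standard Gaussian density. A subscript $j$ denotes rescaling, so that $\varphi_j(z)=2^{j(m+1)}\varphi(2^jz)$. For the pairs just described, $\kappa_j^{b,b'}(z'-z)\ge c2^{j(m+1)}\epsilon^{-m}$. Hence
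\begin{equation}\label{eq:bilinear}
2^{j(m+1)}\Theta^{-m}|\mathcal A_j|\le C\eta^m\sum_{|b-b'|\le C\Theta}\langle F_b,\kappa_j^{b,b'}*F_{b'}\rangle .
\end{equation}

If we replace $\kappa_j^{b,b'}$ by $\varphi_j$, the sum is at most $\langle1_G,\varphi_j*1_G\rangle\le|G|$. This accounts for the term $Cn\eta^m$.

To bound the difference, note that $\kappa^{b,b'}$ is a centered Gaussian density whose covariance has eigenvalues between $c\epsilon^2$ and $C$. For every frequency $\xi$,
\[
\sum_j\big|\widehat{\kappa_j^{b,b'}}(\xi)-\widehat{\varphi_j}(\xi)\big|
\le C\sum_j\min\big\{2^{-j}|\xi|,\ 1,\ (\epsilon2^{-j}|\xi|)^{-1}\big\}\le C\log(2+1/\epsilon).
\]
By Plancherel's theorem, the replacement changes the sum of \eqref{eq:bilinear} over $j$ by at most
\[
C\eta^m\log(2+1/\epsilon)\sum_{|b-b'|\le C\Theta}\|F_b\|_2\|F_{b'}\|_2 .
\]
Each $b$ has at most $C\eta^{-m}$ partners $b'$, so this is at most $C\log(2+1/\epsilon)$.
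\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hit}]
Assume first that $\delta=2^{-n}$. For $j\ge0$ put
\[
\beta_j=\begin{cases}
(j+1)^{-1}, & q<d,\\
(j+1)^{-1}+n^{-1/2}1_{\{j\le n\}}, & q=d,\\
(1+|n-j|)^{-1}, & q>d .
\end{cases}
\]
In all cases $\sum_j\beta_j^2\le C$. Let $P$ be a polynomial of degree two on $\RR^d$ with independent standard Gaussian coefficients. Let $g_0,g_1,\dots$ be copies of the smooth centered Gaussian field with covariance $e^{-|x-x'|^2/2}$, independent of one another and of $P$. The coordinates of $f$ are $q$ independent copies of
\[
g(x)=P(x)+\sum_{j\ge0}\beta_j4^{-j}g_j(2^jx).
\]
Let $H_x$ be the event that $x$ is a $\delta$-hit, and let $Z=\int_\Omega1_{H_x}\,dx$. We will use $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$. A pair $x\ne x'$ in $\Omega$ has \emph{scale} $j$ if $r=|x'-x|$ lies in $(2^{-j},2^{1-j}]$.

\paragraph{Step 1:} \textit{$\EE\|f\|_x^2\le C$ for each $x$.}
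Let
\[
Y_j=\sup_{y\in\RR^d}(1+|y|)^{-1/2}\big(|g_j|+|\nabla g_j|+|\nabla^3g_j|\big)(2^jx+y).
\]
The fields are stationary and their suprema over unit cubes have Gaussian tails, so $\EE Y_j^2\le C$. The $j$th term of the series has $C^1(\Omega)$ norm at most $C2^{-j/2}Y_j$. Thus the series converges in $C^1$ almost surely.

For a pair of scale $i$, the $j$th term contributes to $\nabla g(x')-\nabla g(x)$ the amount
\[
\begin{cases}
\beta_j\nabla^2g_j(2^jx)(x'-x)+O(r\,2^{j-i}\beta_jY_j), & j\le i,\\
O(r\,2^{(i-j)/2}\beta_jY_j), & j>i .
\end{cases}
\]
Writing $|P|$ for the Euclidean norm of the coefficients, we obtain
\[
\|g\|_x\le C|P|+\sup_i\Big|\sum_{j\le i}\beta_j\nabla^2g_j(2^jx)\Big|+C\Big(\sum_j\beta_j^2Y_j^2\Big)^{1/2}.
\]
The partial sums in the middle term form a martingale bounded in $L^2$. Doob's inequality proves the claim.

\paragraph{Step 2:} \textit{The first moment.}
Fix $x$ and a vector $u=(1,a)$ with $|a|\le1$. The Gaussian vector $\ell=(f(x),\nabla f(x)u)$ has covariance between $cI$ and $CI$. The lower bound comes from the affine part of $P$.

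Gaussian regression gives $f=f^\circ+\sum_k\ell_k\phi_k$, where $f^\circ$ is independent of $\ell$, and the $\phi_k$ are linear combinations of the functions $\EE[\ell_lf]$ with bounded coefficients. By Step 1, $\|\phi_k\|_x\le C$ and $\EE\|f^\circ\|_x\le C$. By Markov's inequality we can fix $\Lambda$ so that $\PP(\|f\|_x\le\Lambda\mid\ell)\ge1/2$ whenever $|\ell|\le3$.

Now condition on $f(x)=y$ with $(x,y)\in G$. This fixes $u$ and $w$. The density of $\ell$ is bounded above everywhere, and bounded below on $|\ell|\le3$. Therefore
\[
c\delta^q\,|\{y:(x,y)\in G\}|\le\PP(H_x)\le C\delta^q,\qquad\text{and so}\qquad\EE Z\ge c\delta^q .
\]
In particular, pairs with $r\le\delta$ contribute at most $C\delta^{q+d}$ to $\EE Z^2$.

\paragraph{Step 3:} \textit{The second moment when $q\ne d$.}
For fixed $u=(1,a)$ and $u'=(1,a')$ with $|a|,|a'|\le1$, let
\[
\sigma_1^2=\Var\big(g(x')\mid g(x),\partial_ug(x)\big),\qquad
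\sigma_2^2=\Var\big(\partial_{u'}g(x')\mid g(x),\partial_ug(x),g(x')\big).
\]
These variances can only decrease if we also condition on all summands of $g$ but one. The values and gradients of $g_j$ at two distinct points are jointly nondegenerate, because $g_j$ has a positive spectral density. By stationarity and compactness, a pair of scale $j$ therefore satisfies
\begin{equation}\label{eq:rough}
\sigma_2\ge c\beta_jr .
\end{equation}

Reveal $f(x)$, $\nabla f(x)u$, $f(x')$ and $\nabla f(x')u'$ in this order, where $u$ and $u'$ are now the values of the field at the two points of the graph. Each direction is known before it is used, and Gaussian conditional variances do not depend on the observed values. Hence
\begin{equation}\label{eq:crude}
\PP(H_x\cap H_{x'})\le C\delta^{2q}\big(\inf_{a,a'}\sigma_2\big)^{-q}.
\end{equation}
Together with \eqref{eq:rough}, this gives
\[
\EE Z^2\le C\delta^{q+d}+C\delta^{2q}\sum_{j=0}^n2^{j(q-d)}\beta_j^{-q}.
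\]
The right side is at most $C\delta^{2q}$ if $q<d$, and at most $C\delta^{q+d}$ if $q>d$. So $\PP(Z>0)$ is at least $c$ and $c\delta^{q-d}$, respectively, as required.

\paragraph{Step 4:} \textit{Sharper variance bounds when $q=d$.}
We must now prove that $\EE Z^2\le Cn\delta^{2d}$. Put $\beta=n^{-1/2}$. Pairs with $r>\beta^3$ have scale $j\le C\log n$. By \eqref{eq:rough}, \eqref{eq:crude} and $\beta_j\ge1/(j+1)$, they contribute at most $C\delta^{2d}\log^{d+1}n\le Cn\delta^{2d}$. From now on, $\delta<r\le\beta^3$.

We bound the variances using the summand $P$. Suppose that a polynomial $h$ of degree at most two is annihilated by the functionals on which we condition. Then the component of $P$ along $h$ is independent of them. So the conditional standard deviation of a further functional $\lambda$ is at least $|\lambda(h)|/|h|$. We write test polynomials in the displacement $\zeta=(\zeta_1,\zeta_\perp)\in\RR\times\RR^{d-1}$ from $x$. This changes coefficient norms by at most a constant factor.

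Let $e=(x'-x)/r$. Testing with $h=\langle\zeta,e\rangle\langle\zeta,e^*\rangle$, for unit vectors $e^*\perp e$, gives
\begin{equation}\label{eq:angle}
\sigma_2\ge cr\dist(u',\RR e).
\end{equation}
Write $x'-x=(t,x_\perp)$. If $|x_\perp|\ge2|t|$, then \eqref{eq:angle} gives $\sigma_2\ge cr$. By \eqref{eq:crude}, such pairs contribute at most $C\delta^{2d}$ at each scale.

For the other pairs write $x'-x=t(1,s)$, where $|s|<2$ and $|t|\asymp r$. Put
\[
\theta=|s-a|,\qquad\Delta=|a+a'-2s| .
\]
Let $\omega$ range over unit vectors in $\RR^{d-1}$. Testing with $h=\zeta_1^2$ and with $h=\langle\omega,\zeta_\perp-a\zeta_1\rangle$ gives
\begin{equation}\label{eq:sigma1}
\sigma_1\ge cr(\theta+r).
\end{equation}
Next take
\[
h=t\langle\omega,\zeta_\perp-a\zeta_1\rangle-\langle\omega,s-a\rangle\zeta_1^2 .
\]
It vanishes at $x$ and $x'$, and $\partial_uh(x)=0$. Moreover $\partial_{u'}h(x')=t\langle\omega,a+a'-2s\rangle$ and $|h|\le C(\theta+r)$. So $\sigma_2\ge cr\Delta/(\theta+r)$. By \eqref{eq:angle} we also have $\sigma_2\ge cr|s-a'|$, and $\theta\le|s-a'|+\Delta$. Combining these with \eqref{eq:rough}, we get
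\begin{equation}\label{eq:sigma2}
\sigma_2\ge cr\Big(\beta+\theta+\frac{\Delta}{\theta+r}\Big).
\end{equation}

\paragraph{Step 5:} \textit{Summing the remaining pairs.}
Let $z=(x,y)$ and $z'=(x',y')$ be points of $G$, with field values $\nu=(a,w)$ and $\nu'=(a',w')$. Write $z'-z=t(1,S)$, so that $S=(s,(y'-y)/t)$. If $x$ and $x'$ are hits with $f(x)=y$ and $f(x')=y'$, then $\|f\|_x\le\Lambda$ and $\delta<r$ give
\[
w=\nabla f(x)(1,a)+O(r),\qquad w'=\nabla f(x)(1,a')+O(r),\qquad\frac{y'-y}t=\nabla f(x)(1,s)+O(r).
\]
Consequently
\begin{equation}\label{eq:compatible}
|S-\nu|\le C(\theta+r),\qquad|\nu+\nu'-2S|\le C(\Delta+r).
\end{equation}
These conditions involve only $z$ and $z'$. For fixed $u,u'$, the four vectors revealed in Step 3 have joint density at most $C(\sigma_1\sigma_2)^{-d}$. So the remaining part of $\EE Z^2$ is at most
\begin{equation}\label{eq:integral}
C\delta^{2d}\iint(\sigma_1\sigma_2)^{-d}\,dz\,dz',
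\end{equation}
where we integrate over the pairs in $G^2$ that have $\delta<r\le\beta^3$ and $|s|<2$, and satisfy \eqref{eq:compatible}.

On this domain put $\Theta=|S-\nu|+r$. Then $\Theta\asymp\theta+r\le C$, and $\sigma_1\ge cr\Theta$ by \eqref{eq:sigma1}. The pairs of scale $j$ with $|S-\nu|\le\Theta_0$ have measure at most
\begin{equation}\label{eq:tube}
C2^{-j(m+1)}\Theta_0^m=C2^{-2dj}\Theta_0^{2d-1}.
\end{equation}

For $\Theta\le\beta^2$ we use $\sigma_2\ge c\beta r$, and divide $\Theta$ into dyadic ranges $(\Theta_0/2,\Theta_0]$. By \eqref{eq:tube}, each scale contributes to the integral in \eqref{eq:integral} at most
\[
C\sum_{\Theta_0\le2\beta^2}\Theta_0^{d-1}\beta^{-d}\le C\beta^{d-2}\le C .
\]

For $\Theta>\beta^2$ put $\eta=|\nu+\nu'-2S|/\Theta$. Since $r\le\beta$ and $r/\Theta\le\beta$, inequalities \eqref{eq:sigma2} and \eqref{eq:compatible} give $\sigma_2\ge cr(\beta+\Theta+\eta)$. Round $\Theta$ up to a dyadic number $\Theta_0\in[\beta^2,C]$. Round $\min\{1,\max\{\eta,\beta\}\}$ up to a dyadic number $\eta_0\in[\beta,1]$. There are $O(\log^2n)$ classes $(\Theta_0,\eta_0)$.

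We sum over scales using Lemma \ref{lem:orth} if $\eta_0<1$, and using \eqref{eq:tube} if $\eta_0=1$. This part of the integral is then at most
\[
C\sum_{\Theta_0,\eta_0}\frac{\Theta_0^{d-1}\,(n\eta_0^{2d-1}+\log n)}{(\beta+\Theta_0+\eta_0)^d}
\le Cn\sum_{\Theta_0,\eta_0}(\Theta_0\eta_0)^{d-1}+C\beta^{-1}\log^3n\le Cn .
\]
The dyadic sums converge because $d\ge2$. Hence $\EE Z^2\le Cn\delta^{2d}$, and $\PP(Z>0)\ge c/n$.

\paragraph{Step 6:} \textit{Exact tangency when $q<d$.}
Here the law of $f$ does not depend on $n$. The set of $2^{-n}$-hits is compact, since $G$ is compact, $\nu$ is continuous, and $x\mapsto\|f\|_x$ is lower semicontinuous. These sets decrease with $n$, and each is nonempty with probability at least $c$. With probability at least $c$ they are all nonempty, and a point of their intersection is a $0$-hit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fields}]
We may assume that $\delta$ is zero or a power of two, since rounding it down changes $\gamma(1/\delta)$ by at most a constant factor.

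We first describe a family of manifolds. Fix a smooth closed convex hypersurface in $\RR^{d+1}\subset\RR^{m+1}$ that contains the unit disc of $\RR^d\times\{0\}$. Let $\M_0$ be its dilate by a large factor $\lambda$. It has reach at least $1$ and volume at most $C\lambda^d$. Its flat part contains $N\ge c\lambda^d$ disjoint discs of radius $5$, with centers $o_1,\dots,o_N$.

For each $k$ we will choose a rotation $O_k$ of $\RR^{m+1}$, and a smooth function $f_k:\RR^d\to\RR^q$ supported in $B(0,2)$ with $C^2$ norm at most $C$. Write $O_k=\exp X_k$ with $X_k$ skew and $\|X_k\|\le\pi$. Fix a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. Let $\Phi$ be the shear
\[
(x,y)\mapsto\Big(x,\ y+\sum_kf_k(x-o_k)\Big),
\]
followed by the map that is the identity outside the balls $B(o_k,4)$ and is given on each of them by
\[
z\mapsto o_k+\exp\big(\chi(|z-o_k|)X_k\big)(z-o_k).
\]
Both maps are diffeomorphisms, and they and their inverses have bounded first and second derivatives. By (R4), $\Phi(\M_0)$ has reach at least a constant $\tau_0$ that does not depend on our choices. Taking $\lambda=cV^{1/d}$, we get
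\[
\M=\tau_0^{-1}\Phi(\M_0)\in\MM(V),\qquad N\ge cV .
\]
The manifold $\Phi(\M_0)$ contains the part of $o_k+O_k(\operatorname{graph}f_k)$ that lies in $B(o_k,2)$. Replacing $v_j(z)$ by $v_j(z/\tau_0)$, it suffices to produce the tangencies on $\Phi(\M_0)$.

We treat the centers in turn. At $o_k$, consider the fields for which no tangency has yet been arranged. For such a field $v$ and a rotation $O$, let $G_O$ be the set of $z$ in the unit ball at which $O^{-1}v(o_k+Oz)$ is defined and makes an angle at most $\pi/4$ with $e_1$. The average of $|G_O|$ over rotations is a positive constant that does not depend on $v$. Hence there is a rotation $O_k$ such that $|G_{O_k}|\ge2c_0$ for a constant fraction of the remaining fields, where $c_0$ is a suitable constant. For each of these fields, Lusin's theorem gives a compact $G\subset G_{O_k}$ with $|G|\ge c_0$ on which the rotated field is continuous. There it is parallel to a vector $(1,\nu)$ with $|\nu|\le1$.

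Proposition \ref{prop:hit} uses the same random function for all these fields. So some realization $f$ has a $\delta$-hit for a fraction at least $c\gamma(1/\delta)$ of the remaining fields. Choose one hit for each of them. At the chosen points $f$ and $\nabla f$ are bounded by $\Lambda$, and any two of these points satisfy
\[
|\nabla f(x')-\nabla f(x)|\le\Lambda|x'-x|,\qquad|f(x')-f(x)-\nabla f(x)(x'-x)|\le\Lambda|x'-x|^2 .
\]
Whitney's extension theorem \cite[Chapter VI]{stein} gives a function with these values and gradients and with $C^{1,1}$ norm at most $C\Lambda$, whatever the number of points. The extension is smooth, because the set is finite and Whitney's construction is affine near an isolated point. Multiply it by a fixed cutoff that equals $1$ near $\Omega$, and call the result $f_k$.

At each chosen point, the tangent vector $(u,\nabla f_k(x)u)$ is within $\delta$ of $(u,w)$, which has length at least $1$. So the corresponding unit field is within $\delta$ of the tangent space.

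After all $N$ centers, at most $J\exp(-cN\gamma(1/\delta))$ fields remain. This is less than $1$ if the constant in the hypothesis is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

We replace the kernel of a derivative by a short chord whose endpoints have the same code. Unlike a kernel, such a chord is still useful after a small uniform perturbation of the encoder.

\begin{proof}
Put
\[
\epsilon=\frac1{64k^2K},\qquad\eta=\frac1{32kK^2},\qquad h=\frac1{8kK},\qquad\delta=\frac1{8K}.
\]
Let $(p_i',E_i')$ be a member of an $\eta$-net of $\F$. For $z\in\RR^{m+1}$, let $i$ be the first index with $p_i'(z)\ge1/k$. The map $v\mapsto E_i'(z+hv)-E_i'(z-hv)$ from $\mathbb S^m$ to $\RR^m$ is odd and continuous. By the Borsuk--Ulam theorem it has a zero. The lexicographically first zero defines a measurable field $v(z)$.

Suppose that the net has fewer than $\exp(cV\gamma(K))$ elements, with $c$ small. Theorem \ref{thm:fields} gives a manifold $\M\in\MM(V)$ that comes within $\delta$ of tangency to each of these fields. Let $(p_i,E_i)$ and $\psi_i$ be the encoder and decoders assumed to exist for $\M$, and let $(p_i',E_i')$ be a member of the net within $\eta$ of this encoder. Take $z\in\M$ at which its field $v=v(z)$ satisfies $\dist(v,T_z\M)\le\delta$, and let $i$ be the index used at $z$.

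Put $x_\pm=\exp_z(\pm h\Pi_zv)\in\M$. Then $|x_\pm-z|\le h$, and by (R1),
\[
|x_\pm-(z\pm hv)|\le h\delta+\frac{h^2}2\le\frac{3h}{16K}.
\]
It follows that $|x_+-x_-|\ge13h/8$ and $|E_i'(x_+)-E_i'(x_-)|\le3h/(8K)$.

On the other hand, $p_i(x_\pm)\ge1/k-Kh-\eta\ge1/(2k)$. So chart $i$ reconstructs both points to within $2k\epsilon$, and
\[
|x_+-x_-|\le4k\epsilon+K\Big(2\eta+\frac{3h}{8K}\Big)=\frac h2+\frac h2+\frac{3h}8=\frac{11h}8 .
\]
This is a contradiction.
\end{proof}

\end{document}
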